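\documentclass[12pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\lL}{\lambda_{\mathrm L}}
\newcommand{\lR}{\lambda_{\mathrm R}}
\newcommand{\bL}{\hat\beta_{\mathrm L}}
\newcommand{\bR}{\hat\beta_{\mathrm R}}
\newcommand{\Cd}{C_{\mathrm{det}}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}
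\DeclareMathOperator{\dist}{dist}

\title{Lasso--Ridge Refitting: The Exact Threshold for Prediction Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Refitting is a common remedy for the shrinkage bias of the Lasso. However, it can also increase the prediction error. This work determines the exact worst-case tuning level above which Lasso--Ridge refitting improves on the Lasso. Let $E$ be the selected set and $M$ the largest eigenvalue of its Gram matrix. Under Gaussian noise, as $p/|E|\to\infty$, the level is $C_*(M,\lR)\,\sigma\sqrt{2\log(p/|E|)/n}$, where $C_*$ is given in closed form for every ridge parameter $\lR\ge0$. Above this level, refitting helps with high probability for every design and every signal. For any smaller constant, there are examples in which it hurts with probability tending to one. For least squares refitting, $C_*=1+\sqrt M$. We also find the best constant in the bound that holds for every noise vector. The main tool is a one-sided inequality for the noise on the model selected by the Lasso.

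\section{Introduction}
In high-dimensional linear regression, variable selection and estimation are often carried out together by the Lasso \citep{tib96}. The penalty that produces sparsity also shrinks the retained coefficients, so a second stage is frequently added. Examples are least squares on the selected set \citep{bc13}, the Relaxed Lasso \citep{mei07}, and the sign-consistent and boosted refits of \citet{chs19}. For the boosted refit, whose correction has an $\ell_1$ penalty, the latter authors compare the loss directly with that of the Lasso. A second stage is not always beneficial: \citet{led13} reports correlated designs on which least squares refitting predicts worse than the Lasso.

\citet{liu25} introduced the Lasso--Ridge estimator, which adds a ridge correction on the selected set $E$. Write $\lL$ and $\lR$ for the two tuning parameters and $\Sigma_{n,E}$ for the selected Gram matrix. The main theorem of that paper guarantees prediction improvement when
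\[
\lR>2\|\Sigma_{n,E}\|_\infty\qquad\text{and}\qquad \lL\ge3\|X^\top\varepsilon/n\|_\infty .
\]
The strongest later pointwise result known to us is Theorem~3 of \citet{liu26a}. It allows any $\lR>0$ and gives improvement when
\begin{equation}\label{eq:prev}
\lL>C_{\mathrm{prev}}\|X_E^\top\varepsilon/n\|_\infty,\qquad
C_{\mathrm{prev}}=\frac{2(M+\lR)^2}{\lR(M+2\lR)},\qquad M=\|\Sigma_{n,E}\|_2 .
\end{equation}
\citet{liu26b} treats general quadratic corrections in expectation, by localizing $E$ around a reference support. These results give sufficient conditions only. Moreover, \eqref{eq:prev} becomes void as $\lR\to0$, and it needs $\lL$ to exceed the largest selected noise correlation. That maximum can be of order $\sigma\sqrt{\log(p)/n}$, whereas the natural Lasso level for a model of size $k$ is $\sigma\sqrt{2\log(p/k)/n}$ \citep{blt18,bel18}.

In this paper, we find the exact threshold. Our contributions are the following:
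\begin{enumerate}
\item Under Gaussian noise, we prove a finite-sample improvement bound for all designs, all signals and all $\lR\ge0$. It has an explicit constant $C_*(M,\lR)$, and its noise level is $\sigma\sqrt{2\log(p/|E|)/n}$ to first order.
\item We show that $C_*(M,\lR)$ cannot be lowered for any $M>1$ and $\lR\ge0$.
\item We determine the best constant for arbitrary noise. This strengthens both earlier pointwise theorems, and it gives guarantees for data-driven tuning and for the expected loss.
\end{enumerate}

\section{Preliminaries and Background}
\subsection{Notation and Model Assumptions}
For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. A subscript $E$ restricts a vector, or the columns of a matrix, to the index set $E$. We write $x_+=\max(x,0)$, $x_-=\max(-x,0)$, and $\one$ for a vector of ones. The observations are
\[
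y=X\beta^0+\varepsilon ,
\]
where $X\in\R^{n\times p}$ is fixed, each column satisfies $\|X_j\|_2^2=n$, and $\beta^0\in\R^p$ is arbitrary. Assumptions on $\varepsilon$ are stated with each result.

\subsection{The Lasso and Its Selected Model}
For $\lL>0$, let $\bL$ minimize $\frac1{2n}\|y-X\beta\|_2^2+\lL\|\beta\|_1$.
\begin{definition}
The equicorrelation set, its signs and its Gram matrix are
\[
E=\{j:|X_j^\top(y-X\bL)|=n\lL\},\quad s=\sign\{X_E^\top(y-X\bL)\},\quad \Sigma_{n,E}=\frac{X_E^\top X_E}{n}.
\]
When $E\ne\emptyset$, we put $k=|E|$ and $M=\|\Sigma_{n,E}\|_2\ge1$.
\end{definition}
As in \citet{liu25}, the following condition is in force throughout.
\begin{assumption}
The design has columns in general position, in the sense of \citet{tib13}.
\end{assumption}
Under this assumption $\bL$ is unique and $X_E$ has full column rank \citep{tib13}. By the KKT conditions, $\beta$ is the Lasso solution if and only if $|X_j^\top(y-X\beta)|\le n\lL$ for all $j$, with $X_j^\top(y-X\beta)=n\lL\sign(\beta_j)$ whenever $\beta_j\neq0$.

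\section{Definition of the Estimator and the Critical Constants}
For $\lR\ge0$, the Lasso--Ridge estimator of \citet{liu25} is $\bR=\bL+\hat\delta$, where
\[
\hat\delta=\underset{\delta\in\R^p,\ \delta_{-E}=0}{\arg\min}\Big\{\frac1{2n}\|y-X\bL-X\delta\|_2^2+\frac{\lR}2\|\delta\|_2^2\Big\}.
\]
The choice $\lR=0$ is least squares refitting. If $E=\emptyset$, then $\bR=\bL$, and all statements involving $k$ or $M$ are understood to concern the case $E\neq\emptyset$. We study the prediction improvement
\[
\Delta=\frac1{2n}\|X\bL-X\beta^0\|_2^2-\frac1{2n}\|X\bR-X\beta^0\|_2^2 .
\]
The next decomposition is due to \citet{liu26a}.
\begin{proposition}[Gain and Noise Terms]\label{prop:gain}
We have $\Delta=G-\varepsilon^\top X\hat\delta/n$, where
\[
G=\lR\|\hat\delta\|_2^2+\frac1{2n}\|X\hat\delta\|_2^2\ \ge\ \frac{\lL^2\,k\,(M+2\lR)}{2(M+\lR)^2}.
\]
\end{proposition}
The gain $G$ is observable. The two constants below govern how much of it the noise can remove.
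\begin{definition}\label{def:C}
For $M\ge1$ and $\rho\ge0$, let
\begin{gather*}
\theta=\sqrt{\frac{2\rho}{M+2\rho}},\qquad \kappa=\max\Big\{\frac{1-\theta}{1+\theta},\frac{\rho}{M+\rho}\Big\},\\
V=\sqrt{(M+\rho)(1+\rho)+(M-1)\rho/\kappa}.
\end{gather*}
The \emph{Gaussian constant} is
\[
C_*(M,\rho)=\Big(\frac{1-\kappa}2+\frac{\rho+\kappa V}{M+\rho+V}\Big)^{-1}.
\]
For $\rho>0$, the \emph{deterministic constant} is
\[
\Cd(M,\rho)=\begin{cases}
(M+2\rho)/\sqrt{\rho(2M+3\rho)},&\rho\le M/\sqrt2,\\
2(M+\rho)/(M+2\rho),&\rho\ge M/\sqrt2 .
\end{cases}
\]
\end{definition}
\begin{proposition}[Size of the Gaussian Constant]\label{prop:C}
We have
\[
C_*(M,0)=1+\sqrt M,\qquad C_*(M,\rho)=\frac{2(M+\rho)}{M+2\rho}\quad\text{for }\rho\ge\frac{\sqrt5-1}4M,
\]
and, for all $\rho\ge0$,
\[
\frac14\sqrt{\frac{M+\rho}{1+\rho}}\le C_*(M,\rho)\le1+\sqrt{\frac{M+\rho}{1+\rho}} .
\]
\end{proposition}

\section{Theoretical Results}
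\subsection{The Exact Threshold under Gaussian Noise}
In this subsection, $\varepsilon\sim N(0,\sigma^2I_n)$ and $\lL$ is deterministic. For $\alpha\in(0,1)$ and $1\le k\le p$, set
\[
\Lambda_k=\log\frac{2ep}{k},\qquad \nu_k=\frac{\sigma}{\sqrt n}\Big\{\sqrt{2\Lambda_k}+40\sqrt{\log(3\Lambda_k/\alpha)}\Big\}.
\]
\begin{theorem}[Sharp Prediction Improvement]\label{thm:main}
For every $X$, $\beta^0$ and $\lL>0$, with probability at least $1-\alpha$, the following holds simultaneously for all $\lR\ge0$:
\[
\frac1{2n}\|X\bR-X\beta^0\|_2^2\le\frac1{2n}\|X\bL-X\beta^0\|_2^2-\Big(1-C_*(M,\lR)\frac{\nu_{|E|}}{\lL}\Big)G .
\]
\end{theorem}
No sparsity, support recovery or lower eigenvalue condition is needed. Apart from $\sigma$, every quantity in the last term is available after fitting, and $\lR$ may depend on the data in any way. If $\lL$ is chosen from a fixed grid of $J$ values, it suffices to replace $\alpha$ by $\alpha/J$ in $\nu_k$.

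The proof rests on an asymmetry of Lasso selection. Moving $y$ along a selected column, in the direction of its sign, changes neither $E$ nor $s$. Selection can therefore make the noise large in that direction, but not in the opposite one. Lemma~\ref{lem:noise} makes this uniform over all linear combinations of selected columns: only coefficients that agree with $s$ pay the price $2\Lambda_k$. Lemma~\ref{lem:cert} then turns that inequality into a bound on the noise term.

\begin{corollary}[Asymptotic Prediction Improvement]\label{cor:asy}
Fix $\eta>0$, and consider a sequence of problems in which $|E|/p\to0$ in probability. With probability tending to one, $\Delta\ge\eta G/(2+2\eta)$ for every $\lR\ge0$ such that
\[
\lL\ge(1+\eta)\,C_*(M,\lR)\,\sigma\sqrt{2\log(p/|E|)/n}.
\]
\end{corollary}
The constant is optimal at every point of the parameter range.
\begin{theorem}[Failure below the Threshold]\label{thm:lower}
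Fix $M_0>1$, $\rho\ge0$ and $1<c<C_*(M_0,\rho)$. Let $N=N_n\to\infty$ with $N/n\to0$, and put
\[
p=n,\qquad \lL=c\,\sigma\sqrt{2\log(p/N)/n}.
\]
There are invertible normalized designs and vectors $\beta^0$ for which $|E|/N\to1$ and $M\to M_0$ in probability, and the following holds. Whenever $\lR\to\rho$ in probability, $\Delta/G$ converges in probability to a negative constant. In particular,
\[
P\big(\|X\bR-X\beta^0\|_2>\|X\bL-X\beta^0\|_2\big)\to1 .
\]
The examples can be chosen so that the limit of $\Delta/G$ is arbitrarily close to $1-C_*(M_0,\rho)/c$, and so that $\beta^0$ has only two nonzero entries.
\end{theorem}
\begin{remark}
For least squares refitting, the worst-case threshold is thus
\[
(1+\sqrt M)\,\sigma\sqrt{2\log(p/|E|)/n}.
\]
The examples contain a block of variables whose correction has the opposite sign to the Lasso coefficient. \citet{led13} proposed the frequency of such disagreements as a practical warning against refitting.
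\end{remark}

\subsection{The Best Pointwise Bound and Its Consequences}
Let $\bar\nu_E=\|X_E^\top\varepsilon/n\|_2/\sqrt{k}$. This root mean square is at most $\|X_E^\top\varepsilon/n\|_\infty$.
\begin{theorem}[Optimal Pointwise Improvement]\label{thm:det}
For every $\varepsilon\in\R^n$, $\lL>0$ and $\lR>0$,
\[
\Delta\ge\Big(1-\Cd(M,\lR)\frac{\bar\nu_E}{\lL}\Big)G .
\]
Conversely, let $M_0>1$, $\rho>0$ and $C<\Cd(M_0,\rho)$. There are instances with $\lR=\rho$ and $M$ arbitrarily close to $M_0$ in which $\Delta<(1-C\|X^\top\varepsilon/n\|_\infty/\lL)G$.
\end{theorem}
\begin{remark}[Comparison with Earlier Bounds]
Suppose $\lR>2\|\Sigma_{n,E}\|_\infty$. Then $\lR>2M$, so $\Cd<6/5$ and $\lR\|\hat\delta\|_2^2\le G\le\frac54\lR\|\hat\delta\|_2^2$. Theorem~\ref{thm:det} yields
\[
\Delta\ge\frac{\lR}{2\lL}\big(2\lL-3\|X^\top\varepsilon/n\|_\infty\big)\|\hat\delta\|_2^2 .
\]
For every realization, this exceeds the bound in Theorem~4.1 of \citet{liu25} by $\lR\|\hat\delta\|_2^2/2$.

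The bound of \citet[Theorem~3]{liu26a} is the product of $1-C_{\mathrm{prev}}\|X_E^\top\varepsilon/n\|_\infty/\lL$ and the lower bound on $G$ in Proposition~\ref{prop:gain}. Since $\Cd<C_{\mathrm{prev}}$ (see \eqref{eq:QS}), Theorem~\ref{thm:det} implies it whenever it is nonnegative. As $\lR\to0$, $C_{\mathrm{prev}}\sim2M/\lR$ and $\Cd\sim\sqrt{M/(2\lR)}$, while $C_*$ stays bounded. By the converse part, no pointwise bound of this form can give Theorem~\ref{thm:main}.
\end{remark}

\begin{corollary}[Data-Driven Tuning and Expected Loss]\label{cor:sub}
Suppose $\Ex e^{a^\top\varepsilon}\le e^{\sigma^2\|a\|_2^2/2}$ for all $a\in\R^n$. Fix $\gamma\in(0,1)$ and let
\[
\nu(t)^2=\frac{2\sigma^2}{\gamma n}\log\frac{p}{t\sqrt{1-\gamma}},\qquad 0<t\le p .
\]
\begin{enumerate}
\item[(i)] With probability at least $1-\alpha$, simultaneously for all $\lL,\lR>0$,
\[
\Delta\ge\big\{1-\Cd(M,\lR)\,\nu(\alpha|E|)/\lL\big\}G .
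\]
\item[(ii)] Let $\lL$ be deterministic, let $\lR=cM$ with $c>0$, and let $d=\Ex[|E|/M]$, where the ratio is zero if $E=\emptyset$. If $d>0$ and $\lL>\Cd(1,c)\,\nu(d)$, then
\[
\Ex\Delta\ge\frac{d}{2(1+2c)}\big\{\lL^2-\Cd(1,c)^2\nu(d)^2\big\}>0 .
\]
\end{enumerate}
\end{corollary}
For example, take $\gamma=3/4$ and $\lR\ge2M$. Part (i) certifies improvement as soon as $\lL\ge2\sigma\sqrt{\log\{2p/(\alpha|E|)\}/n}$, even if $\lL$ was chosen by cross-validation. Corollary~4.2 of \citet{liu25} uses $\lL=3\sigma\sqrt{2\log(2p/\alpha)/n}$.

\section{Numerical Illustration}
Table~\ref{tab} evaluates the three constants from their formulas. No simulation is involved. The difference is largest for small $\lR$, where the gain $G$ is also largest. The constant $3$ of \citet{liu25} requires at least $\lR>2M$, so it can apply only to the column with $\lR=25$.
\begin{table}[htbp]
\centering
\caption{Factor by which $\lL$ must exceed the respective noise level.}\label{tab}
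\begin{tabular}{lcccccccc}
\toprule
&\multicolumn{5}{c}{$M=10$}&\multicolumn{3}{c}{$M=100$}\\
\cmidrule(lr){2-6}\cmidrule(lr){7-9}
$\lR$&0&0.1&1&5&25&0&1&10\\
\midrule
$C_{\mathrm{prev}}$&$\infty$&200.02&20.17&4.50&1.63&$\infty$&200.02&20.17\\
$\Cd$&$\infty$&7.16&2.50&1.51&1.17&$\infty$&7.16&2.50\\
$C_*$&4.16&3.08&1.98&1.50&1.17&11.00&4.05&2.01\\
\bottomrule
\end{tabular}
\end{table}

The table compares leading constants only. The factor $40$ in the lower-order term of $\nu_k$ is not optimized, and at moderate $p$ Corollary~\ref{cor:sub} will usually give the better numerical guarantee.

\section{Conclusion and Further Studies}
We have identified the worst-case threshold for prediction improvement by Lasso--Ridge refitting, both for Gaussian noise and for arbitrary noise.

Some questions remain. First, our optimality statements concern guarantees that depend on the design only through $p$, $|E|$ and $M$. Smaller thresholds may hold under further structure, such as a restricted eigenvalue condition or the small Gaussian complexity studied by \citet{liu26a}. Second, the exact lower-order term in $\nu_k$ is unknown. Finally, Lemma~\ref{lem:cone} uses normality and a fixed $\lL$, and we do not know whether $C_*$ remains valid without them.

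\appendix
\section*{Appendix}
\section{Technical Lemmas and Key Tools}
Throughout the appendix, $\rho=\lR$, $A=M+\rho$ and $B=M+2\rho$, so that $M=(1-\theta^2)B$.

\begin{lemma}[Reduction to Positive Signs]\label{lem:red}
Let $\Sigma=\diag(s)\Sigma_{n,E}\diag(s)$, and for $j\in E$ let $v_j=s_j\hat\delta_j/\lL$ and $w_j=s_jX_j^\top\varepsilon/n$. Then $\Sigma$ has unit diagonal, $\|\Sigma\|_2=M$, and $(\Sigma+\rho I)v=\one$. With
\[
D=\sum_j(v_j+\rho v_j^2)=v^\top(\Sigma+2\rho I)v,
\]
we have $G=\lL^2D/2$ and
\begin{equation}\label{eq:red}
\Delta=G-\lL w^\top v=\Big(1-\frac{2w^\top v}{\lL D}\Big)G,\qquad D\ge\frac{kB}{A^2}\ge\frac kA,\qquad D\ge2\rho\|v\|_2^2 .
\end{equation}
\end{lemma}
\begin{proof}
The normal equations of the second stage and the identity $X_E^\top(y-X\bL)/n=\lL s$ give $(\Sigma_{n,E}+\rho I)\hat\delta_E=\lL s$. Expanding the squares in $\Delta$, we get
\[
\Delta=\frac1n(y-\varepsilon-X\bL)^\top X\hat\delta-\frac1{2n}\|X\hat\delta\|_2^2
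=\lL^2\one^\top v-\lL w^\top v-\frac{\lL^2}2v^\top\Sigma v .
\]
Substituting $\one=(\Sigma+\rho I)v$ proves the formula for $\Delta$. The first bound on $D$ follows from the spectral theorem, since $(\mu+2\rho)/(\mu+\rho)^2$ is decreasing in $\mu>0$. The last bound is immediate.
\end{proof}

For the next lemma, let $g=\kappa A-\rho$. Note that $0<\kappa\le1$ and $0\le g\le\kappa A$. If $g>0$, then $\kappa=(1-\theta)/(1+\theta)$. If $g=0$, then $\rho>0$. For $m\in\{0,1\}$, define
\[
V_m=\sqrt{A(m+\rho)+(M-m)\rho/\kappa},\qquad \tau_m=\frac{1-\kappa}2+\frac{\rho+\kappa V_m}{A+V_m},
\]
so that $V_1=V$ and $\tau_1=1/C_*(M,\rho)$. Also define
\[
\phi(x)=x+\rho x^2-\kappa x(Ax-1)=(1+\kappa)x-gx^2,\qquad
\phi_m(x)=\phi(x)+\frac{\kappa(Ax-1)^2}{M-m},
\]
the latter only when $M>m$.

\begin{lemma}[Scalar Identities]\label{lem:scalar}\leavevmode
\begin{enumerate}
\item[(i)] $A^2-V_m^2=(M-m)g/\kappa$ and $2\tau_m=1+\kappa-2g/(A+V_m)$. In particular, $V_m\le A$ and $\tau_m\le1$.
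\item[(ii)] If $M>m$, then $\phi_m(x)=2\tau_mx+\kappa(V_mx-1)^2/(M-m)$.
\item[(iii)] $\phi_0\ge0$ on $\R$. If $g>0$, then $\phi_0(x)=\{1+(\rho+\theta B)x\}^2/\{B(1+\theta)^2\}$.
\item[(iv)] $\tau_m^2\le8(m+2\rho)/A$. If $g=0$, then $\tau_1=\tau_0$. If $\rho>0$, then $\tau_1\le\{1+1/(2\rho)\}\tau_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows on substituting $\rho=\kappa A-g$. Part (ii) follows by comparing coefficients, because $g/(A+V_m)=\kappa(A-V_m)/(M-m)$.

For (iii), write $u=Ax-1$. Since $x=Ax^2-xu$,
\[
\phi_0(x)=Bx^2-(1+\kappa)xu+\kappa u^2/M .
\]
This quadratic form in $(x,u)$ is nonnegative if $4\kappa/(1+\kappa)^2\ge M/B=1-\theta^2$. That holds because $(1-\theta)/(1+\theta)\le\kappa\le1$. When $\kappa=(1-\theta)/(1+\theta)$, the form equals $\{B(1+\theta)x-u\}^2/\{B(1+\theta)^2\}$, which is the stated expression.

For (iv), we have $(1-\kappa)/2\le\theta\le\sqrt{2\rho/A}$, $\rho/A\le\sqrt{\rho/A}$ and $\kappa^2V_m^2\le A(m+2\rho)$. Hence $\tau_m\le(2+2^{-1/2})\sqrt{(m+2\rho)/A}$. Next, $V_1\ge V_0$ gives $\tau_1\le(V_1/V_0)\tau_0$ when $\rho>0$. The remaining claims follow from $V_1^2-V_0^2=g/\kappa\le A$ and $V_0^2\ge A\rho$.
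\end{proof}

In the next two lemmas the noise is Gaussian, and we rescale so that $\sigma=1$. We use the description of the Lasso residual as a projection onto a polyhedron \citep{tt12}. Conditioning on the selected signed model is familiar from selective inference \citep{lee16}. Put $\lambda=\sqrt n\lL$ and
\[
\mathcal A=\{\pm X_j/\sqrt n:j\le p\},\qquad \mathcal E=\{s_jX_j/\sqrt n:j\in E\}.
\]
For $F\subseteq\mathcal A$, let $\mathcal P_F$ be the set of $r\in\R^n$ with $a^\top r=\lambda$ for $a\in F$ and $a^\top r<\lambda$ for $a\in\mathcal A\setminus F$. The KKT conditions say that
\begin{equation}\label{eq:sel}
\mathcal E=F\iff y\in\mathcal P_F+\cone(F).
\end{equation}
For $T\subseteq F$, define
\[
\mathcal N_{F,T}=\cone(F)+\spn(T),\qquad U_{F,T}=\sup_{u\in\mathcal N_{F,T}}\{-2\varepsilon^\top u-\|u\|_2^2\}.
\]

\begin{lemma}[A Moment Bound under Selection]\label{lem:cone}
For every fixed $T\subseteq\mathcal A$, $k\ge1$ and $\gamma\in(0,1)$,
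\[
\Ex\big[\exp(\gamma U_{\mathcal E,T}/2)\,1\{T\subseteq\mathcal E,\ |\mathcal E|=k\}\big]\le(1-\gamma)^{-k/2}.
\]
\end{lemma}
\begin{proof}
For $F\supseteq T$, let $\mathcal R_F=\mathcal P_F+\mathcal N_{F,T}$. By \eqref{eq:sel}, $\mathcal E=F$ implies $y\in\mathcal R_F$. The sets $\mathcal R_F$ are pairwise disjoint. Indeed, suppose $r+u=r'+u'$ are decompositions for $F$ and $F'$. Then $u^\top(r'-r)\le0$ and $u'^\top(r-r')\le0$. Adding these gives $\|r-r'\|_2^2\le0$, so $F=F'$. It is therefore enough to prove
\begin{equation}\label{eq:cond}
\Ex[\exp(\gamma U_{F,T}/2)\mid y\in\mathcal R_F]\le(1-\gamma)^{-|F|/2}
\end{equation}
whenever the conditioning event has positive probability.

Let $H=\spn(F)$, and let $\xi$ be the projection of $\varepsilon$ onto $H$. All points of $\mathcal P_F$ have the same projection onto $H$, and $\mathcal N_{F,T}\subseteq H$. Thus $\{y\in\mathcal R_F\}$ is the intersection of an event determined by $\varepsilon-\xi$ with an event $\{\xi\in\mathcal C\}$, where $\mathcal C\subseteq H$ is a fixed translate of the closed convex cone $\mathcal N_{F,T}$. By independence, the conditional law of $\xi$ is the standard Gaussian law on $H$ restricted to $\mathcal C$.

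Let $\xi_*$ be the point of $\mathcal C$ with the smallest norm. Then $\xi_*^\top z\ge0$ whenever $\xi_*+z\in\mathcal C$, and in particular for $z\in\mathcal N_{F,T}$. Consequently,
\[
U_{F,T}\le\sup_{u\in\mathcal N_{F,T}}\{-2(\xi-\xi_*)^\top u-\|u\|_2^2\}\le\|\xi-\xi_*\|_2^2 .
\]
We finish with a standard radial comparison. Let $Z$ be standard Gaussian on $H$. Relative to the law of $Z$, the conditional density of $\xi-\xi_*$ is proportional to $q(z)=e^{-\xi_*^\top z}1\{\xi_*+z\in\mathcal C\}$. This function is nonincreasing along each ray from the origin. The length and direction of $Z$ are independent, so Chebyshev's association inequality in the radial variable gives
\[
\Ex[e^{\gamma\|Z\|_2^2/2}q(Z)]\le(1-\gamma)^{-\dim(H)/2}\,\Ex q(Z).
\]
This proves \eqref{eq:cond}.
\end{proof}

Inequality \eqref{eq:N2} below is a one-sided, post-selection analogue of the $\ell_0$ null consistency condition of \citet{zz12}.

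\begin{lemma}[One-Sided Noise Inequalities]\label{lem:noise}
Let $\zeta=\sqrt n\,w/\sigma$ and $\epsilon_k^2=6\log(3\Lambda_k/\alpha)$. With probability at least $1-\alpha$, either $E=\emptyset$ or, with $k=|E|$,
\begin{gather}
\dist\big(\zeta,[0,\sqrt{2\Lambda_k}]^k\big)^2\le\epsilon_k^2k,\label{eq:N1}\\
2\zeta^\top b\le b^\top\Sigma b+2\Lambda_k|\{j:b_j>0\}|+\epsilon_k^2k\qquad\text{for all }b\in\R^k.\label{eq:N2}
\end{gather}
\end{lemma}
\begin{proof}
We use three events, each of probability at least $1-\alpha/3$. Note that $\Lambda_k>5/3$.

\emph{Step 1: inequality \eqref{eq:N2}.} For each fixed $k$, put $\gamma_k=1-1/(2\Lambda_k)$ and
\[
Y_k=1\{|\mathcal E|=k\}\sum_{T\subseteq\mathcal E}\Big(\frac k{2p}\Big)^{|T|}\exp(\gamma_kU_{\mathcal E,T}/2).
\]
By Lemma~\ref{lem:cone}, $\Ex Y_k\le\{1+k/(2p)\}^{2p}(2\Lambda_k)^{k/2}\le(e\sqrt{2\Lambda_k})^k$. Outside an event of probability at most $\sum_{k\ge1}(\alpha/4)^k\le\alpha/3$, Markov's inequality gives $Y_k\le(4e\sqrt{2\Lambda_k}/\alpha)^k$ for all $k$. Then, for $k=|E|$ and every $T\subseteq\mathcal E$,
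\[
U_{\mathcal E,T}\le\frac2{\gamma_k}\Big\{(\Lambda_k-1)|T|+k\log\frac{4e\sqrt{2\Lambda_k}}\alpha\Big\}\le2\Lambda_k|T|+\epsilon_k^2k .
\]
Here we used $\Lambda_k-1\le\gamma_k\Lambda_k$, $2/\gamma_k\le3$ and $4e\sqrt{2\Lambda_k}\le9\Lambda_k^2$. Given $b$, let $T$ consist of the signed columns with $b_j>0$. The vector $u=-\sum_jb_js_jX_j/\sqrt n$ lies in $\mathcal N_{\mathcal E,T}$, and $-2\varepsilon^\top u-\|u\|_2^2=2\zeta^\top b-b^\top\Sigma b$. This gives \eqref{eq:N2}.

\emph{Step 2: negative parts.} For $a\in F$, the set in \eqref{eq:sel} is stable under adding nonnegative multiples of $a$. Given the component of $\varepsilon$ orthogonal to $a$, the indicator of $\{\mathcal E=F\}$ is therefore nondecreasing in $a^\top\varepsilon\sim N(0,1)$. The association inequality yields
\[
\Ex\big[e^{(a^\top\varepsilon)_-^2/4}1\{\mathcal E=F\}\big]\le\frac{1+\sqrt2}2P(\mathcal E=F)\le\frac43P(\mathcal E=F).
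\]
Average over $a\in F$ and sum over nonempty $F$. By Markov's inequality, $k^{-1}\sum_je^{(\zeta_j)_-^2/4}\le4/\alpha$ outside an event of probability at most $\alpha/3$. Jensen's inequality then gives $\sum_j(\zeta_j)_-^2\le4k\log(3\Lambda_k/\alpha)$.

\emph{Step 3: large values.} Let $f(t)=e^{t^2/2}/(1+t^2)$ and $Z_j=X_j^\top\varepsilon/\sqrt n$. Since $\Ex f(Z_j)=\sqrt{\pi/2}<4/3$, we have $\sum_{j\le p}f(Z_j)\le4p/\alpha$ with probability at least $1-\alpha/3$. Put $l=\sqrt{2\Lambda_k}\ge1$. The derivative of $\log(1+t^2)$ is at most one, so $f(l+t)\ge f(l)e^{t^2/2}$ for $t\ge0$. Hence
\[
\frac1k\sum_{j\in E}e^{(|Z_j|-l)_+^2/2}\le1+\frac{4p}{\alpha kf(l)}=1+\frac{2(1+2\Lambda_k)}{e\alpha}\le\frac{3\Lambda_k}\alpha .
\]
By Jensen's inequality, $\sum_j(\zeta_j-l)_+^2\le2k\log(3\Lambda_k/\alpha)$. Adding the bound from Step~2 proves \eqref{eq:N1}.
\end{proof}

\begin{lemma}[A Sharp Inequality for the Correction]\label{lem:cert}
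Let $\Sigma$, $v$ and $D$ be as in Lemma~\ref{lem:red}. Suppose $\omega\in\R^k$ and $\eta>0$ satisfy $\dist(\omega,[0,1]^k)\le\eta\sqrt k$ and
\begin{equation}\label{eq:H}
2\omega^\top b\le b^\top\Sigma b+|\{j:b_j>0\}|+\eta^2k\qquad\text{for all }b\in\R^k .
\end{equation}
Then $2\omega^\top v\le(1+4\eta)^2C_*(M,\rho)\,D$.
\end{lemma}
\begin{proof}
We may assume $\omega^\top v>0$. Let $\bar\omega$ be the projection of $\omega$ onto $[0,1]^k$. Put $K=MI-\Sigma$ and $u=Kv=Av-\one$. Then $0\preceq K\preceq MI$, and the definition of $\phi$ gives
\begin{equation}\label{eq:Dphi}
D=\sum_j\phi(v_j)+\kappa\,v^\top Kv .
\end{equation}

\emph{Case 1: $g=0$ or $\rho\ge1/(4\eta)$.} Here $\rho>0$. Since $v^\top Kv\ge\|u\|_2^2/M$, parts (ii) and (iii) of Lemma~\ref{lem:scalar} give
\[
D\ge\sum_j\phi_0(v_j)\ge2\tau_0\sum_j(v_j)_+\ge2\tau_0\bar\omega^\top v .
\]
By \eqref{eq:red} and Lemma~\ref{lem:scalar}(iv), $\tau_0^2k\|v\|_2^2\le(16\rho/A)(AD)\{D/(2\rho)\}=8D^2$. Therefore
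\[
2\tau_0\omega^\top v\le D+2\tau_0\eta\sqrt k\|v\|_2\le(1+6\eta)D .
\]
In this case $\tau_1\le(1+2\eta)\tau_0$, and $(1+2\eta)(1+6\eta)\le(1+4\eta)^2$. The claim follows.

\emph{Case 2: $g>0$ and $\rho<1/(4\eta)$.} We first strengthen \eqref{eq:H} by random rounding, as in Maurey's empirical method \citep{pis81}. Replace each coordinate $b_j\in(0,1)$ by an independent Bernoulli variable with mean $b_j$, and take expectations in \eqref{eq:H}. Since $\Sigma_{jj}=1$, such a coordinate adds $b_j(1-b_j)$ to the quadratic form and contributes $b_j$ to the count. Thus
\begin{equation}\label{eq:psi}
2\omega^\top b\le b^\top\Sigma b+\sum_j\psi(b_j)+\eta^2k,\qquad
\psi(t)=\begin{cases}0,&t\le0,\\2t-t^2,&0<t<1,\\1,&t\ge1.\end{cases}
\end{equation}
The function $\psi$ is a one-sided form of the minimax concave penalty of \citet{zha10}.

Write $\tau=\tau_1$, $L=M-1$ and $h=2\tau/(1+\kappa)$. As $\kappa=(1-\theta)/(1+\theta)$, we have $h=(1+\theta)\tau$, $\kappa h=(1-\theta)\tau$ and $\kappa h^2\le\tau^2$. Lemma~\ref{lem:scalar}(i) and $0\le2g/(1+\kappa)\le A$ give
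\begin{equation}\label{eq:h}
V/(A+V)\le h\le1 .
\end{equation}
For any $b\in\R^k$, the inequality $(v-b)^\top K(v-b)\ge0$ and \eqref{eq:psi} applied to $b/h$ yield
\[
v^\top Kv\ge2b^\top u-M\|b\|_2^2+2h\,\omega^\top b-h^2\sum_j\psi(b_j/h)-h^2\eta^2k .
\]
Insert this into \eqref{eq:Dphi} and put $z=v-(1-\theta)b$. We obtain
\begin{equation}\label{eq:master}
D-2\tau\omega^\top v\ge\sum_jJ_j+2\tau(\one-\omega)^\top z-\tau^2\eta^2k,
\end{equation}
where
\[
J_j=\phi(v_j)-2\tau v_j+\kappa\{2b_j(u_j+h)-Mb_j^2-h^2\psi(b_j/h)\}.
\]
We choose
\[
b_j=\begin{cases}
v_j/(1-\theta),&v_j\le0,\\
0,&0<v_j\le1/A,\\
u_j/L,&0<u_j\le Lh,\\
(u_j+h)/M,&u_j>Lh .
\end{cases}
\]
If $M=1$, then $\Sigma=I$ and $u=0$, so only the second range occurs. We check that $J_j\ge0$ in each range.
\begin{itemize}
\item In the first range, $2\kappa/(1-\theta)=1+\kappa$ and $\kappa M/(1-\theta)^2=B$. Hence $J_j=\{(1+\kappa)A-g-B\}v_j^2=0$.
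\item In the second, $J_j=gv_j\{2/(A+V)-v_j\}\ge0$ by Lemma~\ref{lem:scalar}(i).
\item In the third, $J_j=\phi_1(v_j)-2\tau v_j=\kappa(Vv_j-1)^2/L\ge0$.
\item In the fourth, the identity $(u_j+h)^2/M-h^2=u_j^2/L-(u_j-Lh)^2/(LM)$ gives
\[
J_j=\frac\kappa L\Big\{(Vv_j-1)^2-\frac{(u_j-Lh)^2}M\Big\}.
\]
By Lemma~\ref{lem:scalar}(i), $g/\kappa\le A\le V^2$ and \eqref{eq:h},
\[
\frac AV-1=\frac{Lg}{\kappa V(A+V)}\le\frac{LV}{A+V}\le Lh .
\]
Thus $0<u_j-Lh\le(A/V)(Vv_j-1)$. Also $MV^2\ge AM(1+\rho)\ge A^2$, so $J_j\ge0$.
\end{itemize}

Next we claim that $0\le z_j\le\theta|v_j|+1/A$. This is clear in the first two ranges. In the last two, $u_j/A\le b_j\le(u_j+h)/M\le Av_j/M$. The lower bound on $b_j$ gives the upper bound on $z_j$. The upper bound on $b_j$ gives $z_j\ge0$, because $(1-\theta)A\le(1-\theta^2)B=M$.

By \eqref{eq:red}, $\|z\|_2\le\theta\|v\|_2+\sqrt k/A\le2\sqrt{D/B}$ and $k\le AD\le BD$. It follows that
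\[
(\one-\omega)^\top z\ge(\bar\omega-\omega)^\top z\ge-\eta\sqrt k\|z\|_2\ge-2\eta D .
\]
Moreover, $\tau^2\eta^2k\le8(1+2\rho)\eta^2D\le(8\eta^2+4\eta)D$ by Lemma~\ref{lem:scalar}(iv). Since $\tau\le1$, inequality \eqref{eq:master} gives
\[
2\tau\omega^\top v\le(1+8\eta+8\eta^2)D\le(1+4\eta)^2D.\qedhere
\]
\end{proof}

The last lemma supplies the Gram matrices for both optimality proofs. Fix $M>1$, $\rho\ge0$ and $m\in\{0,1\}$ with $m+\rho>0$. Put $(m_1,m_2)=(m,0)$ and $L_i=M-m_i$. Choose
\[
1/A<x_1<1/(m+\rho),\qquad x_2<0,
\]
and set $d_i=1-(m_i+\rho)x_i>0$ and $\chi_i=d_i(Ax_i-1)/L_i$. Since $\chi_1>0>\chi_2$, there are unique positive weights with $\pi_1+\pi_2=1$ and $\pi_1\chi_1+\pi_2\chi_2=0$. As $Ax_i-1=L_ix_i-d_i$, this condition means that
\[
\Gamma:=\sum_i\pi_id_ix_i=\sum_i\pi_id_i^2/L_i>0 .
\]

\begin{lemma}[Two-Block Gram Matrices]\label{lem:block}
Let $N\to\infty$, and take two blocks of sizes $k_i$ with $k_i/N\to\pi_i$. Let $a$ and $v^\circ$ be the vectors equal to $a_i=d_i/\sqrt{N\Gamma}$ and $x_i$, respectively, on block $i$. Let $W_i=I$ if $m_i=1$, and $W_i=(k_iI-\one\one^\top)/(k_i-1)$ if $m_i=0$. For large $N$,
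\[
\Sigma_N=aa^\top+\diag\{(1-a_1^2)W_1,\,(1-a_2^2)W_2\}
\]
is positive semidefinite with unit diagonal, and $\|\Sigma_N\|_2\to M$. If $\rho_N\to\rho$ and $\|s-\one\|_2^2=o(N)$, then $v=(\Sigma_N+\rho_NI)^{-1}s$ satisfies
\[
\|v-v^\circ\|_2^2=o(N),\qquad \frac{s^\top v+\rho_N\|v\|_2^2}N\to D_\infty:=\sum_i\pi_i(x_i+\rho x_i^2)>0 .
\]
\end{lemma}
\begin{proof}
Each $W_i$ is positive semidefinite with unit diagonal, which gives the first claim. The plane of blockwise constant vectors is invariant under $\Sigma_N$, and on its orthogonal complement all eigenvalues tend to one. On the plane, in the basis of normalized block indicators, $\Sigma_N$ tends to $\diag(m,0)+tt^\top$ with $t_i=d_i\sqrt{\pi_i/\Gamma}$. This matrix has positive entries. Since $\sum_it_i^2/L_i=1$, it has the positive eigenvector $(t_i/L_i)_i$ with eigenvalue $M$, so $M$ is its largest eigenvalue.

If $m=1$, its determinant is $t_2^2>0$. If $m=0$, then $\rho>0$. In both cases the eigenvalues of $\Sigma_N+\rho_NI$ are eventually bounded away from zero and infinity. On block $i$, the entries of $(\Sigma_N+\rho_NI)v^\circ$ tend to $(m_i+\rho)x_i+d_i=1$. The remaining claims follow.
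\end{proof}

\section{Proofs of Main Results}
\subsection*{Proof of Propositions \ref{prop:gain} and \ref{prop:C}}
\begin{proof}
Proposition~\ref{prop:gain} is contained in Lemma~\ref{lem:red}. If $\rho=0$, then $\kappa=1$ and $V=\sqrt M$, so $C_*=1+\sqrt M$. Next, $g=0$ is equivalent to $\theta\ge M/B$, hence to $4\rho^2+2\rho M\ge M^2$, hence to $\rho\ge(\sqrt5-1)M/4$. In that case $2\tau_1=1+\rho/A=B/A$. The lower bound on $C_*$ follows from Lemma~\ref{lem:scalar}(iv). Finally, $V/(A+V)\le1/2$ implies $\tau_1\ge V/(A+V)$, and $V^2\ge A(1+\rho)$ gives the upper bound.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:asy}}
\begin{proof}
Work on the event of Lemma~\ref{lem:noise}, which does not involve $\lR$. Put $\ell=\sqrt{2\Lambda_k}+4\epsilon_k$, $\omega=\zeta/\ell$ and $\eta=\epsilon_k/\ell$. The hypotheses of Lemma~\ref{lem:cert} follow from \eqref{eq:N1} and from \eqref{eq:N2} applied to $\ell b$. Moreover,
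\[
\ell(1+4\eta)^2=\ell+8\epsilon_k+16\epsilon_k^2/\ell\le\sqrt{2\Lambda_k}+16\epsilon_k\le\sqrt n\,\nu_k/\sigma,
\]
because $16\sqrt6<40$. Hence $2w^\top v\le C_*(M,\lR)\nu_kD$ for every $\lR\ge0$, and \eqref{eq:red} proves the theorem.

For fixed $\alpha$, the ratio of $\nu_k$ to $\sigma\sqrt{2\log(p/k)/n}$ tends to one as $k/p\to0$. When this ratio is at most $1+\eta/2$, with $\eta$ now as in the corollary, the theorem gives the stated bound. The failure probability thus has limit superior at most $\alpha$, and $\alpha$ is arbitrary.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Take $\sigma=1$. We work with the unit columns $X_j/\sqrt n$, the coefficients $\sqrt n\beta$ and the penalty $\lambda=\sqrt n\lL$. All scalar quantities are evaluated at $(M_0,\rho)$, and we use the notation of Lemma~\ref{lem:block} with $m=1$.

\emph{Step 1: the design and the signal.} Let $k_2=\lfloor\pi_2N\rfloor$, $p_1=n-k_2$ and $q_i=\sqrt{1-a_i^2}$. Take orthonormal vectors $e_0,\dots,e_{p_1}$. In their orthogonal complement, take unit vectors $f_1,\dots,f_{k_2}$ that form a regular simplex centered at zero. The two groups of columns are
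\[
a_1e_0+q_1e_j\quad(1\le j\le p_1),\qquad a_2e_0+q_2f_l\quad(1\le l\le k_2).
\]
The second group is a basis of $H=\spn(e_0,f_1,\dots,f_{k_2})$, so the design is invertible. Define $t$ by $p_1P(N(0,1)>t)=\pi_1N$. Then $t\to\infty$ and $\lambda/t\to c$. Every true coefficient in the first group equals the number $b_1$ given by
\[
q_1^2b_1+\lambda a_1/a_2=\lambda-q_1t .
\]
Every true coefficient in the second group equals a number $b_2$ chosen below.

\emph{Step 2: the Lasso solution.} Let $\varepsilon_j=e_j^\top\varepsilon$ and $T_j=\lambda+q_1(\varepsilon_j-t)$. In the first group, set $\hat b_j=q_1^{-2}\sign(T_j)(|T_j|-\lambda)_+$. In the second group, take the unique coefficients for which the residual has projection $(\lambda/a_2)e_0$ onto $H$. Their differences from $b_2$ do not depend on $b_2$. We can therefore choose $b_2$ so large that they are all positive with probability at least $1-1/n$.

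The residual has inner product $\lambda$ with each column of the second group. Its inner product with column $j$ of the first group is
\[
\lambda a_1/a_2+q_1\{\varepsilon_j+q_1(b_1-\hat b_j)\}=T_j-q_1^2\hat b_j,
\]
which is $T_j$ truncated to $[-\lambda,\lambda]$. So the KKT conditions hold on the above event. The set $E$ consists of the second group and the indices with $\varepsilon_j\ge t$, all with positive sign, together with the indices with $\varepsilon_j\le-t'$, which have negative sign. Here $t'=2\lambda/q_1-t$, and $t'/t\to2c-1>1$.

\emph{Step 3: the limit of $\Delta/G$.} The number of indices with $\varepsilon_j\ge t$ is binomial with mean $\pi_1N\to\infty$. The number with $\varepsilon_j\le-t'$ has mean $o(N)$. Hence $\Sigma_{n,E}$ and $s$ satisfy the hypotheses of Lemma~\ref{lem:block} in probability. In particular, $|E|/N\to1$ and $M\to M_0$. Gaussian tail estimates give
\[
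\Ex\sum_{j=1}^{p_1}(\varepsilon_j-t)^21\{\varepsilon_j\ge t\}=O(N),\qquad
\Ex\sum_{j=1}^{p_1}(\varepsilon_j-t)^21\{\varepsilon_j\le-t'\}=o(Nt^2).
\]
Let $Z=X_E^\top\varepsilon/\sqrt n$. Its entries are $a_1\varepsilon_0+q_1\varepsilon_j$ in the first block and standard normal variables in the second. Thus $Z$ is within distance $o_P(t\sqrt N)$ of the vector equal to $t$ on the first block and zero on the second. With $v=\hat\delta_E/\lL$, Lemmas~\ref{lem:red} and~\ref{lem:block} give
\[
\frac\Delta G=1-\frac{2Z^\top v}{\lambda(s^\top v+\lR\|v\|_2^2)}\ \longrightarrow\ 1-\frac{C'}c,\qquad C'=\frac{2\pi_1x_1}{D_\infty},
\]
in probability.

\emph{Step 4: the choice of $x_1$ and $x_2$.} We have $x_i+\rho x_i^2=\phi_{m_i}(x_i)+\kappa\chi_i$ and $\sum_i\pi_i\chi_i=0$. By Lemma~\ref{lem:scalar}(ii),
\[
\frac1{C'}=\tau_1+\frac{\kappa(Vx_1-1)^2}{2(M_0-1)x_1}+\frac{\pi_2\phi_0(x_2)}{2\pi_1x_1}.
\]
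If $g>0$, then $1+\rho<V<A$, so $x_1=1/V$ is allowed. There are three cases.
\begin{itemize}
\item If $g>0$ and $\rho>0$, take $x_1=1/V$ and $x_2=-1/(\rho+\theta B)$. Both extra terms vanish by Lemma~\ref{lem:scalar}(iii).
\item If $\rho=0$, take $x_1=1/V$ and let $x_2\to-\infty$. Then $\phi_0\equiv1/M_0$ and $\chi_2\to-\infty$, so $\pi_2\to0$.
\item If $g=0$, then $V=A$. Take $x_2=-1$ and let $x_1\downarrow1/A$. Then $\chi_1\to0$, so $\pi_2\to0$.
\end{itemize}
In each case $x_1$ and $x_2$ can be fixed so that $C'$ is arbitrarily close to $C_*(M_0,\rho)$, and in particular so that $C'>c$.

\emph{Step 5: a sparse signal.} Carry out the construction in dimension $n-2$ with the same $\lambda$, and let $\mu$ be its mean vector. Let $f$ and $f'$ be unit vectors along the two remaining coordinates, and use the mean $\mu'=\mu+f'$. Add the unit columns $\pm\sqrt{1-\delta^2}f+\delta\mu'/\|\mu'\|_2$ with $0<\delta<1$. The design remains invertible, and $\mu'$ is a multiple of the sum of these two columns.

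The residual of the previous solution has norm at most $\|y\|_2$. Its inner products with the new columns are at most $|f^\top\varepsilon|+\delta\|y\|_2$ in absolute value. The law of $y$ does not depend on $\delta$, and $\lambda\to\infty$. For $\delta=\delta_n$ small enough, these inner products are therefore below $\lambda$ with probability tending to one. On that event $E$, $G$ and $\Delta$ are as before.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:det}}
\begin{proof}
We adapt the usual proof of the Kantorovich inequality. Let $Q_0=\rho(2M+3\rho)=B^2-A^2$, $Q=\min(Q_0,A^2)$ and $S=(A^2+Q)/B$. Since $Q_0\le A^2$ exactly when $\rho\le M/\sqrt2$,
\begin{equation}\label{eq:QS}
S\le B,\qquad \Cd=\frac S{\sqrt Q}<\frac{2A^2}{\rho B}=C_{\mathrm{prev}} .
\end{equation}
We claim that $(\mu+\rho)^2+Q\le S(\mu+2\rho)$ for $0\le\mu\le M$. Equality holds at $\mu=M$. At $\mu=0$, the claim reduces to $Q\le Q_0$. Convexity covers the values in between. As $k=\|(\Sigma+\rho I)v\|_2^2$, the spectral theorem gives
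\begin{equation}\label{eq:kant}
k+Q\|v\|_2^2\le SD .
\end{equation}
Therefore
\[
2w^\top v\le2\bar\nu_E\sqrt k\|v\|_2\le\bar\nu_E\frac{k+Q\|v\|_2^2}{\sqrt Q}\le\Cd\,\bar\nu_ED,
\]
and \eqref{eq:red} proves the bound.

For the converse, apply Lemma~\ref{lem:block} at $(M_0,\rho)$ with $m=0$, $s=\one$ and $x_1=-x_2=x\in(1/A,1/\rho)$. The identity $B(x_i+\rho x_i^2)=1+Q_0x_i^2+M_0\chi_i$ gives $BD_\infty=1+Q_0x^2$. Hence
\[
\frac{2\|v\|_1}D\to\frac{2Bx}{1+Q_0x^2}.
\]
The supremum of the right side over the allowed $x$ is $\Cd(M_0,\rho)$, so we can fix $x$ for which it exceeds $C$. Replace $\Sigma_N$ by the positive definite matrix $\Sigma=(1-N^{-1})\Sigma_N+N^{-1}I$. This does not change the limits, as $\rho>0$.

Take $n=p=k_1+k_2$ and $X=\sqrt n\,\Sigma^{1/2}$. Choose $\varepsilon$ so that $w=X^\top\varepsilon/n$ is any positive multiple of $\sign(v)$, and put $\beta^0=\one+\Sigma^{-1}(\lL\one-w)$. The KKT conditions give $\bL=\one$, so all variables are selected with positive sign. Since $w^\top v=\|w\|_\infty\|v\|_1$, the claim follows from \eqref{eq:red} for large $N$.
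\end{proof}

\subsection*{Proof of Corollary \ref{cor:sub}}
\begin{proof}
Let $Z_j=X_j^\top\varepsilon/(\sigma\sqrt n)$. Writing $e^{\gamma z^2/2}=\Ex e^{\sqrt\gamma z\xi}$ with an independent $\xi\sim N(0,1)$ shows that $\Ex e^{\gamma Z_j^2/2}\le(1-\gamma)^{-1/2}$. With probability at least $1-\alpha$, we thus have $\sum_je^{\gamma Z_j^2/2}\le p/(\alpha\sqrt{1-\gamma})$. On this event, Jensen's inequality gives $\bar\nu_E\le\nu(\alpha|E|)$ for every nonempty index set $E$. Part (i) now follows from Theorem~\ref{thm:det}.

For (ii), write $C=\Cd(1,c)$. When $\rho=cM$, we have $\Cd(M,\rho)=C$ and $S=S_cM$ with a constant $S_c\le1+2c$. By \eqref{eq:red} and \eqref{eq:kant},
\[
2\Delta\ge\frac{\lL^2(k+Q\|v\|_2^2)}S-2\lL\|w\|_2\|v\|_2\ge\frac{\lL^2k-C^2\|w\|_2^2}{S_cM}.
\]
The weights $1\{j\in E\}/(dM)$ define a probability measure on pairs $(\varepsilon,j)$, and each weight is at most $1/d$. Under this measure, the mean of $e^{\gamma Z_j^2/2}$ is at most $p/(d\sqrt{1-\gamma})$. Jensen's inequality gives $\Ex[\|w\|_2^2/M]\le d\,\nu(d)^2$. Taking expectations in the last display completes the proof.
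\end{proof}

\end{document}
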